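# How Many Clusters Does It Take to Disentangle Treatment Effect Heterogeneity under Interference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under clustered interference, a treatment effect can vary with pre-treatment variables or with exposure to treated peers. Owusu (2024) disentangles the two by testing each while holding the other fixed. I ask how much data this task requires when the two sources are correlated, and whether that strategy is efficient. The answer is given by the Markov chain that moves from an exposure value to a covariate value and back. If heterogeneity has a small standard deviation $\rho$ and exposure is its larger source, the minimax number of clusters is of order $(t_{\rm rel}+\sqrt\kappa)/\rho^2$, where $t_{\rm rel}$ is the chain's relaxation time and $\kappa$ is its Kemeny constant. The optimal test is valid in finite samples, needs no smoothness, and allows arbitrary dependence within clusters. Tests that only compare exposures at fixed covariate values can need polynomially more clusters. When exposure is the treated share of $m$ peers whose take-up varies with cluster covariates, the number is $m/\rho^2$. It becomes $m/\rho^2+\sqrt{Jm}/\rho$ if take-up is unknown in $J$ subgroups.

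*JEL Classification:* C12, C14, C21.

## 1 Introduction

Evidence that a program works better in some places than in others has two readings when units interact. The populations may differ, or the share of treated peers may differ. The first reading calls for targeting, and the second for changing the scale of the program. Owusu (2024) illustrates the distinction with a vaccine whose efficacy varies across cities. He proposes one test for each source of heterogeneous treatment effects (HTEs) and combines them by Holm's procedure.

The distinction matters most when covariates predict exposure, as when a city's characteristics determine its vaccination rate. Little variation in exposure then remains at a fixed covariate value. Asymptotic theory under fixed overlap absorbs this difficulty into constants. This paper asks how many clusters are needed to establish that exposure drives the heterogeneity, as a function of the joint distribution of covariates and exposure.

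The contribution is threefold. First, I give matching upper and lower bounds for an arbitrary joint distribution. They involve two classical parameters of a Markov chain that can be computed before any outcome is observed.

Second, I show that holding covariates fixed throughout the analysis is inefficient. Raw comparisons across exposure values are confounded, but they reveal which contrast is worth testing. Using them for that purpose leaves the level intact. In a simple targeted rollout with $K$ exposure values, it reduces the required number of clusters from order $K^{3/2}/\rho^2$ to $K/\rho^2$.

Third, I solve the vaccine example. If $m$ peers take up treatment independently and take-up rates vary widely, attribution requires order $m/\rho^2$ clusters, however many outcomes are measured in each. Larger clusters therefore make the problem harder. I also find the exact order of the additional cost when take-up rates are unknown.

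Section 2 sets out the framework and the tests. Section 3 contains the general results, Section 4 applies them to the treatment ratio, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

The hypotheses come from Owusu (2024), which brings HTE testing in the tradition of Crump et al. (2008) to clustered interference. A revised version of that paper allows continuous exposures, and Owusu (2026) studies related statistics without interference. Minimax theory for conditional independence and conditional mean independence (Neykov et al., 2021; Lundborg et al., 2024) measures the signal that remains after conditioning. I measure the heterogeneity that is to be explained, and determine the cost of conditioning.

The test combines existing ideas. Choosing a direction on one half of the sample and testing it on the other goes back to Cox (1975) and underlies the projected covariance measure of Lundborg et al. (2024). Taking the direction from the rival model is the idea of the $J$ test of Davidson and MacKinnon (1981), whose local power advantage over the $F$ test was shown by Pesaran (1982). A similar contrast separates the score and Anderson–Rubin tests with many instruments (Kleibergen, 2002; Andrews and Stock, 2007). Recentering exposure by its conditional mean follows Borusyak and Hull (2023). To my knowledge, the rate $t_{\rm rel}+\sqrt\kappa$ and its optimality among all tests are new. The slower rate $\chi$ below is the analogue of the detection rate under unequal variances in Laurent et al. (2012).

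Jochmans and Weidner (2019) relate the precision of two-way fixed effects estimates to the spectrum of a graph Laplacian. Hayes and Levin (2024) show that peer averages become collinear with other regressors as neighborhoods grow. The factor $m$ in Section 4 has the same origin. There I show that no nonlinear response to exposure is harder to attribute than a linear one.

## 2 Framework

### 2.1 Setup

The sample consists of $C$ clusters. Unit $i\le N_c$ of cluster $c$ has a covariate $X_{ci}$ in an arbitrary space $\mathcal X$, a binary treatment $T_{ci}$, and an exposure $\Pi_{ci}$ in a set $\mathbf\Pi$ of $K\ge2$ values. Its outcome is $Y_{ci}=Y_{ci}(T_{ci},\Pi_{ci})$. Write $Z_{ci}=(X_{ci},\Pi_{ci})$, and let $D_c$ collect the size, covariates, treatments and exposures of cluster $c$.

The *design* is the law of $D_c$. Variables without subscripts refer to a unit drawn uniformly from a random cluster, and $P$ is the law of $Z$. A design is *cluster-level* if $Z_{ci}=Z_c$ for all $i$ and every cluster contains both treated and untreated units.

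**Assumption 1 (Sampling and identification).** Clusters are i.i.d., and for some functions $\mu$ and $\tau$,
$$E[Y_{ci}\mid D_c]=\mu(Z_{ci})+T_{ci}\,\tau(Z_{ci}),\qquad E[Y_{ci}^2\mid D_c]\le2 .$$

The first condition holds if treatments are unconfounded given the cluster's covariates and mean potential outcomes depend only on a unit's own covariate. Then $\tau(x,\pi)=E[Y(1,\pi)-Y(0,\pi)\mid X=x]$. The bound 2 only fixes the scale of the outcome. Dependence within a cluster is unrestricted.

**Assumption 2 (Overlap in own treatment).** Either the design is cluster-level, or $q(Z)=\Pr(T=1\mid Z)\in[\xi,1-\xi]$ for some $\xi>0$.

In the first case, let $\psi_{ci}=\psi_c$ be the cluster's treated mean minus its untreated mean, and put $\sigma^2=8$. In the second, let $\psi=Y(T-q)/\{q(1-q)\}$ and $\sigma^2=4/\xi$. In both cases,
$$E[\psi\mid Z]=\tau(Z),\qquad E[\psi^2\mid Z]\le\sigma^2. \tag{1}$$

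**Assumption 3 (Connectedness).** Each exposure value has positive probability, and no nonconstant function of $\Pi$ is almost surely a function of $X$.

This assumption allows most exposure values to be impossible at any given covariate value.

### 2.2 The Testing Problem

The null hypothesis is the first one in Owusu (2024):
$$H_0^\Pi:\quad \tau(x,\pi)\text{ does not depend on }\pi .$$
A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every null distribution satisfying Assumption 1.

The alternatives are additive, $\tau(x,\pi)=a(x)+b(\pi)$. By Assumption 3, $a$ and $b$ are unique up to a constant. I consider three classes:

- $\mathcal H_{\rm pure}(\rho)$: $a$ is constant and $\operatorname{Var}b(\Pi)\ge\rho^2$. Exposure is the only source.
- $\mathcal H_{\rm dom}(\rho)$: $\operatorname{Var}\tau(Z)\ge\rho^2$ and $\operatorname{Var}b(\Pi)\ge\operatorname{Var}a(X)$. Exposure is the larger source.
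- $\mathcal H_{\rm all}(\rho)$: $\operatorname{Var}b(\Pi)\ge\rho^2$ and $a$ is arbitrary. The covariate may mask the exposure.

The first class is contained in the other two. Fix $\alpha<1/2$. Let $C^*(\mathcal H)$ be the smallest number of clusters at which some level-$\alpha$ test has power at least $1-\alpha$ throughout $\mathcal H$.

Consider the chain that draws $X$ given $\Pi$ and then a new $\Pi$ given $X$. Its transition operator,
$$Qh(\pi)=E\big[E\{h(\Pi)\mid X\}\mid\Pi=\pi\big],$$
is self-adjoint and positive semidefinite. Let $\phi_1,\dots,\phi_{K-1}$ be orthonormal eigenfunctions of mean zero, with eigenvalues $1>\lambda_1\ge\dots\ge\lambda_{K-1}\ge0$. Define
$$\gamma_j=1-\lambda_j,\qquad u_j(x)=E[\phi_j(\Pi)\mid X=x],\qquad r_j(x,\pi)=\phi_j(\pi)-u_j(x).$$
Then $E[r_j\mid X]=0$ and
$$E[\phi_iu_j]=E[u_iu_j]=\lambda_j\mathbb 1\{i=j\},\qquad E[\phi_ir_j]=E[r_ir_j]=\gamma_j\mathbb 1\{i=j\}. \tag{2}$$
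With $h_j=E[h(\Pi)\phi_j(\Pi)]$, it follows that
$$\mathcal E(h):=E\operatorname{Var}\{h(\Pi)\mid X\}=\sum_j\gamma_jh_j^2 .$$
Thus $1/\gamma_j$ is the variance inflation factor of the $j$th exposure contrast. The results involve three summaries of these factors:
$$t_{\rm rel}=\frac1{\gamma_1},\qquad \kappa=\sum_j\frac1{\gamma_j},\qquad \chi=\Big(\sum_j\frac1{\gamma_j^2}\Big)^{1/2}.$$
The first is the relaxation time of the chain. The second is Kemeny's constant, the expected time to reach a target drawn from the stationary law (Aldous and Fill, 2002). Always $t_{\rm rel}+\sqrt\kappa\le2\chi$.

### 2.3 Test Statistics

Suppose first that the design is known, as in an experiment on a population with a known covariate distribution. Split the clusters into disjoint sets $I_1,I_2$ of size $n=\lfloor C/2\rfloor$, and write $\mathbb E_s[f]=n^{-1}\sum_{c\in I_s}N_c^{-1}\sum_if_{ci}$.

**Algorithm 1.**

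1. On $I_1$, compute $\hat\beta_j=\mathbb E_1[\psi\phi_j]$, without controlling for $X$.
2. Form the recentered contrast $\hat g=\sum_j\hat\beta_jr_j/\gamma_j$.
3. On $I_2$, compute $\hat T=\mathbb E_2[\psi\hat g]$, and put $\hat V=\sigma^2n^{-1}\sum_j\hat\beta_j^2/\gamma_j$.
4. Reject if $\hat T>(\hat V/\alpha)^{1/2}$.

The *within version* of the algorithm uses $\hat\beta_j=\mathbb E_1[\psi r_j]/\gamma_j$ in step 1.

A raw coefficient has variance of order at most $1/n$, while a within coefficient has variance up to $1/(n\gamma_j)$. The within version multiplies two within coefficients, so it pays the inflation factor twice. Algorithm 1 pays it once.

## 3 Main Results

### 3.1 Size and Power of the Tests

**Theorem 1.** *Let Assumptions 1–3 hold and let the design be known. Both versions of Algorithm 1 have level $\alpha$.*

*(i) Throughout $\mathcal H_{\rm dom}(\rho)$, Algorithm 1 fails to reject with probability at most*
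$$\frac{48}{\alpha}\left(\frac{\sigma^2t_{\rm rel}}{n\rho^2}+\frac{\sigma^4\kappa}{n^2\rho^4}\right).$$

*(ii) Throughout $\mathcal H_{\rm all}(\rho)$, the within version satisfies the same bound with $\chi^2$ in place of $\kappa$.*

The theorem involves no bandwidth, no smoothness, and no restriction on cluster sizes or on the dimension of $X$. Running both versions at level $\alpha/2$ secures both guarantees.

### 3.2 Lower Bounds

Call a test *invariant* if its decision is unchanged when every $Y_{ci}$ is replaced by $Y_{ci}+T_{ci}a(X_{ci})$, for any function $a$. Invariance formalizes the strategy of comparing exposures only at fixed covariate values.

For discrete subgroups, the cell-means version of the statistic $\hat S_1$ of Owusu (2024) is invariant. It uses only the differences $\hat\tau(x,\pi)-\hat\tau(x,\pi')$ and within-cell variances. So is the Wald test for exposure interactions in a regression with subgroup-by-treatment fixed effects.

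Put $L=1$ for a cluster-level design. Otherwise let $L$ be an upper bound on the cluster sizes. Let $\Lambda=\max_{j,\pi}\phi_j(\pi)^2$, which is at most $1/\min_\pi\Pr(\Pi=\pi)$.

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, with the following property. Take any design satisfying Assumptions 2–3, any $\rho$ with $\rho^2\Lambda(L+\log K)\le c$, and any level-$\alpha$ test. The power of the test is at most $\alpha+\epsilon$ at some member of*

*(i) $\mathcal H_{\rm pure}(\rho)$, if $CL\rho^2\le c\,(t_{\rm rel}+\sqrt\kappa)$;*

*(ii) $\mathcal H_{\rm all}(\rho)$, if $CL\rho^2\le c\,\chi$;*

*(iii) $\mathcal H_{\rm pure}(\rho)$, if $CL\rho^2\le c\,\chi$ and the test is invariant.*

Theorems 1 and 2 together answer the main question.

**Corollary 1.** *For a known design and $\rho$ as in Theorem 2, with $\epsilon<1-2\alpha$ fixed,*
$$C^*(\mathcal H_{\rm pure})\asymp C^*(\mathcal H_{\rm dom})\asymp\frac{t_{\rm rel}+\sqrt\kappa}{\rho^2},\qquad C^*(\mathcal H_{\rm all})\asymp\frac{\chi}{\rho^2}.$$
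*The constants depend only on $\alpha$, $\sigma$ and $L$.*

The larger cost $\chi$ is the price of guarding against masking. Part (iii) shows that an invariant test pays it even when exposure is the only source. Holm's procedure inherits this bound, because it rejects $H_0^\Pi$ only when the individual test does.

**Example 1 (Targeted rollout).** Let $X$ be uniform on $K$ subgroups, each with its own default exposure. With probability $\eta$, a cluster's exposure is instead drawn uniformly from $\mathbf\Pi$. Every $\lambda_j$ equals $(1-\eta)^2$, and the real Fourier basis gives $\Lambda\le2$. Hence, for $\rho^2\lesssim1/\log K$,
$$C^*(\mathcal H_{\rm pure})\asymp\frac{1/\eta+\sqrt{K/\eta}}{\rho^2},\qquad\text{whereas invariant tests need }C\gtrsim\frac{\sqrt K}{\eta\rho^2}.$$
At $\eta=1/K$ these orders are $K/\rho^2$ and $K^{3/2}/\rho^2$. Algorithm 1 then succeeds with only about $1/\rho^2$ randomized clusters, however large $K$ is. The other clusters identify the contrast to be tested.

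In general the ratio $\chi/(t_{\rm rel}+\sqrt\kappa)$ is at most $\min(\sqrt K,\sqrt{t_{\rm rel}})$, so this example has the largest possible gap up to a constant.

**Remark 1.** If $X$ takes $J$ values, exchanging the roles of $X$ and $\Pi$ gives the same results for the null of no HTEs by covariates. The two chains have the same nonzero eigenvalues. Thus $t_{\rm rel}$ is unchanged and $\kappa$ becomes $\kappa+J-K$.

### 3.3 Unknown Designs

Now let the design be cluster-level and unknown, with $X$ indexing finitely many subgroups. Identify functions on $\mathbf\Pi$ with vectors in $\mathbb R^K$.

**Algorithm 2.**

1. Define $\hat w\in\mathbb R^K$ so that $\hat w^\top h$ is the unbiased sample covariance of $\psi_c$ and $h(\Pi_c)$ on $I_1$.
2. On $I_2$, let $M$ be the matrix of exposure dummies, demeaned within subgroups, and put $G=M^\top M$. With $G^+$ the Moore–Penrose inverse, $\hat b=G^+M^\top\psi$ is the two-way fixed effects estimator.
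3. Put $\hat T=\hat w^\top\hat b$ and $\hat V=\sigma^2\hat w^\top G^+\hat w$. Reject if $\hat T>(\hat V/\alpha)^{1/2}$.

The power bound involves the maximal commute time of the chain,
$$t_{\rm com}=\max_{\pi,\pi'}\sup_h\frac{\{h(\pi)-h(\pi')\}^2}{\mathcal E(h)}=\max_{\pi,\pi'}\sum_j\frac{\{\phi_j(\pi)-\phi_j(\pi')\}^2}{\gamma_j}.$$

**Theorem 3.** *Let Assumption 1 hold and let $n\ge2$. Algorithm 2 has level $\alpha$ under every cluster-level design with finite $\mathcal X$. Suppose also that Assumption 3 holds and each subgroup has probability at least $1/J$. Put $n_J=\min(n,n^2/J)$. Throughout $\mathcal H_{\rm dom}(\rho)$, the test fails to reject with probability at most*
$$K\exp\Big(-\frac{n_J}{108\,t_{\rm com}}\Big)+\frac{A_0}{\alpha}\left(\frac{t_{\rm rel}}{n_J\rho^2}+\frac{\kappa}{n\,n_J\rho^4}\right),$$
*where $A_0$ is a universal constant.*

Ignorance of the design therefore costs only a constant factor once $C\gtrsim J+t_{\rm com}\log K$.

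## 4 Application to the Treatment Ratio

Consider a cluster-level design in which each cluster contains $m$ peers who take up treatment independently with probability $\omega(X_c)$. The exposure is the treatment ratio
$$\Pi_c=S_c/m,\qquad S_c\mid X_c\sim\operatorname{Binomial}(m,\omega(X_c)).$$
Outcomes are measured on other members of the cluster. Their number and treatments follow a fixed rule, independently of $Z_c$. The insurance application in Owusu (2024) has a similar structure, with first-round households generating the exposure of second-round households.

Fix $A\ge2$ and partition $[0,1]$ into $12m$ intervals of equal length. Call take-up *spread* if each interval contains $\omega(X)$ with probability between $1/(12Am)$ and $A/(12m)$. This holds whenever $\omega(X)$ has a density between $1/A$ and $A$.

**Proposition 1.** *If take-up is spread, then $t_{\rm rel}\asymp\kappa\asymp\chi\asymp m$, $t_{\rm com}\lesssim m\log(em)$ and $\operatorname{Var}\Pi\ge1/(24A)$. The constants depend only on $A$.*

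**Theorem 4.** *The following hold with $c>0$ and all constants depending only on $A$ and $\alpha$.*

*(i) Suppose the design is known and take-up is spread. For $\rho\le c$ and each of the three classes,*
$$C^*\asymp m/\rho^2 .$$

*(ii) Suppose $X$ is uniform on $J$ subgroups, spread take-up functions exist, and $\omega$ is known only to be one of them. For $\rho\le c/\log(em)$ and for both $\mathcal H_{\rm pure}$ and $\mathcal H_{\rm dom}$,*
$$C^*\asymp\frac m{\rho^2}+\frac{\sqrt{Jm}}{\rho}.$$
*Here the level and power requirements must hold for every spread $\omega$.*

To interpret part (i), apply Theorem 1 with the covariate ignored, so that every $\gamma_j$ equals one. It shows that order $\sqrt m/\rho^2$ clusters suffice to detect that a member of $\mathcal H_{\rm pure}(\rho)$ is heterogeneous at all. There is thus a wide range of sample sizes in which heterogeneity is evident but no method can establish its source.

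In part (ii), the second term comes from the need to sample two clusters from the same subgroup. Letting $J\to\infty$ shows that attribution is impossible with a continuous covariate and an unrestricted take-up function. This agrees with the hardness result of Shah and Peters (2020).

**Example 2 (Randomizing a few saturations).** Let $\omega(X)$ be uniform. Suppose that with probability $\eta\in[1/m,1]$ a planner overrides take-up and draws $S_c$ uniformly from $\{0,\dots,m\}$. Appendix D shows that
$$t_{\rm rel}+\sqrt\kappa\asymp\eta^{-1}+\sqrt m,\qquad\chi\asymp m^{1/4}\eta^{-3/4}+\sqrt m .$$
For small $\rho$, randomizing a fraction $m^{-1/2}$ of the clusters is as good, up to a constant, as randomizing all of them. An invariant test needs a fraction of order at least $m^{-1/3}$.

## 5 Conclusion

The cost of attributing heterogeneity to exposure is $(t_{\rm rel}+\sqrt\kappa)/\rho^2$ clusters. Attaining it can require using confounded comparisons to choose the contrast that is tested. With self-selected treatment ratios, the cost grows in proportion to cluster size.

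The results have limits. They determine orders rather than constants, and the critical values are conservative. The alternatives are additive, and the general lower bound concerns small $\rho$. With unit-level covariates or exposures, the upper and lower bounds differ by the maximal cluster size. Finally, Theorem 2(iii) covers exactly invariant tests, and kernel statistics with continuous covariates are only approximately invariant.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Let $\hat\theta$ and $\hat V$ be $\mathcal F$-measurable, with $E[\hat T\mid\mathcal F]=\hat\theta$ and $\operatorname{Var}(\hat T\mid\mathcal F)\le\hat V$. Consider the test that rejects when $\hat T>(\hat V/\alpha)^{1/2}$. If $\hat\theta=0$, it rejects with probability at most $\alpha$. If $E\hat\theta\ge v/2>0$, it fails to reject with probability at most*
$$16v^{-2}\big(\operatorname{Var}\hat\theta+2E\hat V/\alpha\big).$$

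*Proof.* The first claim is Chebyshev's inequality given $\mathcal F$. For the second, failure to reject implies $|\hat T-E\hat\theta|\ge v/4$ or $\hat V/\alpha\ge v^2/16$. Since $\operatorname{Var}\hat T\le\operatorname{Var}\hat\theta+E\hat V$, Chebyshev's and Markov's inequalities give the bound. ∎

For a fixed function $g$, Jensen's inequality within clusters and (1) give
$$E\,\mathbb E_s[\psi g]=E[\tau g],\qquad\operatorname{Var}\mathbb E_s[\psi g]\le\sigma^2E[g^2]/n. \tag{3}$$
Write $b_j=E[b\phi_j]$, with $b=0$ under the null. By (2), $E[\tau r_j]=\gamma_jb_j$, and $\int\hat g^2\,dP=\sum_j\hat\beta_j^2/\gamma_j$. Hence, for both versions, Lemma 1 applies with $\mathcal F$ generated by $I_1$ and $\hat\theta=\sum_j\hat\beta_jb_j$. Under the null $\hat\theta=0$, which proves the level.

(i) Put $v=\operatorname{Var}\tau\ge\rho^2$ and $\beta_j=E[\tau\phi_j]$. The covariances $\operatorname{Cov}(\tau,b)$ and $\operatorname{Cov}(\tau,a)$ sum to $v$, and their difference is $\operatorname{Var}b-\operatorname{Var}a\ge0$. Also $\sum_j\gamma_jb_j^2=E\operatorname{Var}(\tau\mid X)\le v$. With Bessel's inequality, this yields
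$$\sum_j\beta_jb_j=\operatorname{Cov}(\tau,b)\ge\frac v2,\qquad\sum_jb_j^2\le t_{\rm rel}v,\qquad\sum_j\frac{\beta_j^2}{\gamma_j}\le t_{\rm rel}v. \tag{4}$$
By (3) and (4), $E\hat\theta\ge v/2$ and
$$\operatorname{Var}\hat\theta\le\frac{\sigma^2t_{\rm rel}v}n,\qquad E\hat V\le\frac{\sigma^2}n\Big(t_{\rm rel}v+\frac{\sigma^2\kappa}n\Big). \tag{5}$$
Lemma 1 gives the claim.

(ii) Put $v=\sum_jb_j^2\ge\rho^2$. Now $E\hat\beta_j=b_j$ and $\operatorname{Var}\hat\beta_j\le\sigma^2/(n\gamma_j)$. Moreover, $\hat\theta=\mathbb E_1[\psi\sum_jb_jr_j/\gamma_j]$ has mean $v$ and variance at most $\sigma^2n^{-1}\sum_jb_j^2/\gamma_j$. Thus (5) holds with $\chi^2$ in place of $\kappa$, and Lemma 1 applies again. ∎

### B. Proof of Theorem 2

Every distribution below has the form
$$Y_{ci}(0,\pi)=0,\qquad Y_{ci}(1,\pi)=f(X_{ci},\pi)+U_{ci}(\pi). \tag{6}$$
The noise is centered with variance at most one given $D_c$, and it is independent of the treatments given the cluster's size and covariates. Thus $\tau=f$, and Assumption 1 holds whenever $|f|\le1$.

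In a cluster-level design all units share the same noise, so each cluster counts as a single unit. In every case, then, a cluster has at most $L$ units, and
$$E\sum_ig(Z_{ci})\le L\,Eg(Z)\qquad\text{for }g\ge0. \tag{7}$$
The data are a function of the $D_c$ and the variables $W_{ci}=Y_{ci}(1,\Pi_{ci})$. It suffices to bound total variation (TV) distances for these.

**Lemma 2.** *Let $h(\Pi)$ have mean zero and variance one, with $\rho\max|h|\le1$. Every level-$\alpha$ test has power at most $\alpha+\frac12\{CL\rho^2\mathcal E(h)\}^{1/2}$ at some member of $\mathcal H_{\rm pure}(\rho)$.*

*Proof.* Use independent standard normal noise in (6). Compare $f=\rho h(\Pi)$ with the null $f=\rho E[h(\Pi)\mid X]$. By (7), the Kullback–Leibler (KL) divergence is at most $CL\rho^2\mathcal E(h)/2$. Apply Pinsker's inequality. ∎

The next lemma treats a random $f$. Its noise is chosen to cancel the covariance that the randomness of $f$ induces within clusters.

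**Lemma 3.** *Let $f=\sum_j\zeta_jg_j$ be a finite sum with independent standard normal $\zeta_j$, drawn once for the whole sample. Suppose that $k(z,z')=\sum_jg_j(z)g_j(z')$ satisfies $k(z,z)\le1/(2L)$. One can choose noise in (6), independent of $\zeta$ and i.i.d. across clusters, so that the laws $\mathbb P_k$ of the data, averaged over $\zeta$, satisfy*
$$\operatorname{TV}(\mathbb P_k,\mathbb P_{k'})\le CL\,\|k-k'\|_{L_2(P\otimes P)} .$$

*Proof.* For each cluster draw independent copies $f_{c1},\dots,f_{cL}$ of $f$, with average $\bar f_c$, and independent standard normals $\varepsilon_{ci}$. With $z=(X_{ci},\pi)$, put
$$U_{ci}(\pi)=\sqrt L\,(f_{ci}-\bar f_c)(z)+\{1-Lk(z,z)\}^{1/2}\varepsilon_{ci}.$$
This has variance $1-k(z,z)$. Its covariance with the noise of another unit in the same cluster, located at $z'$, is $-k(z,z')$.

Given all the $D_c$, the vector $W$ is therefore centered Gaussian with a covariance matrix $\Sigma$ of the following form. The within-cluster blocks are identity matrices. The entries across clusters are $k(Z_{ci},Z_{c'i'})$. The $\varepsilon$ terms ensure that $\Sigma\succeq I/2$.

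Let $\Sigma'$ correspond to $k'$, and put $\Delta=\Sigma-\Sigma'$. The two conditional KL divergences sum to
$$\tfrac12\operatorname{tr}(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)\le2\|\Delta\|_F^2 .$$
Only entries across clusters contribute to $\Delta$. Independence of clusters and (7) give $E\|\Delta\|_F^2\le C^2L^2\|k-k'\|^2$. Pinsker's inequality completes the proof. ∎

*The prior.* Put $\delta=\epsilon/6$ and $R^2=e\rho^2/\delta^2$. For weights $v_j\ge0$ that sum to $R^2$, let
$$b=\sum_j\sqrt{v_j}\,\zeta_j\phi_j,\qquad\bar b=\sum_j\sqrt{v_j}\,\zeta_ju_j .$$
Let $\Omega$ be the event that $\sum_jv_j\zeta_j^2\ge\rho^2$ and $\max|b|\le1/2$. On $\Omega$ we also have $|\bar b|\le1/2$, because $\bar b$ is a conditional mean of $b$.

The exponential Markov inequality gives
$$\Pr\Big(\sum_jv_j\zeta_j^2<\rho^2\Big)\le e^{1/2}\prod_j(1+v_j/\rho^2)^{-1/2}\le e^{1/2}\rho/R=\delta .$$
Each $b(\pi)$ is normal with variance at most $R^2\Lambda$, so
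$$\Pr(\max|b|>1/2)\le2K\exp\{-1/(8R^2\Lambda)\}.$$
This is at most $\delta$ when $c$ is small, and then $\Pr(\Omega^c)\le2\delta$. The kernels of $b$, $\bar b$ and $b-\bar b$ are bounded by $4R^2\Lambda$, which is at most $1/(2L)$ when $c$ is small.

Suppose that on $\Omega$ one mixture lies in the null and another lies in a class $\mathcal H$. Then the infimum of the power over $\mathcal H$ is at most $\alpha+\operatorname{TV}+4\delta$. It suffices to show that $\operatorname{TV}\le\delta$.

(i) If $t_{\rm rel}\ge\sqrt\kappa$, apply Lemma 2 with $h=\phi_1$. This is allowed because $\rho^2\Lambda\le1$, and it gives power at most $\alpha+\sqrt{c/2}$.

Otherwise take $v_j=R^2/(\kappa\gamma_j)$, and compare $f=b$ with the null $f=\bar b$. By (2),
$$\Big\|\sum_jv_j(\phi_j\otimes\phi_j-u_j\otimes u_j)\Big\|^2=\sum_jv_j^2(1-\lambda_j^2)\le2\sum_jv_j^2\gamma_j=\frac{2R^4}\kappa .$$
Lemma 3 gives $\operatorname{TV}\le\sqrt2\,CLR^2/\sqrt\kappa$. Since $CL\rho^2\le2c\sqrt\kappa$, this is at most $\delta$ for small $c$.

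(ii) Take $v_j=R^2/(\chi^2\gamma_j^2)$, and compare $f=b-\bar b$ with $f=0$. On $\Omega$ the former lies in $\mathcal H_{\rm all}(\rho)$. By (2),
$$\Big\|\sum_jv_j\,r_j\otimes r_j\Big\|^2=\sum_jv_j^2\gamma_j^2=\frac{R^4}{\chi^2}.$$
Hence $\operatorname{TV}\le CLR^2/\chi\le\delta$ for small $c$.

(iii) Add $T_{ci}\bar b(X_{ci})$ to the outcomes under the alternative in (ii). An invariant test makes the same decision. The resulting distribution has $\tau=b$, so on $\Omega$ it lies in $\mathcal H_{\rm pure}(\rho)$. ∎

### C. Proof of Theorem 3

*Level.* Let $\mathcal F$ be generated by $I_1$ and $(Z_c)_{c\in I_2}$. Given $\mathcal F$, the scores in $I_2$ are independent, with means $\tau(Z_c)$ and variances at most $\sigma^2$. The matrix $M^\top$ annihilates functions of $X$. Hence
$$E[\hat T\mid\mathcal F]=\hat w^\top G^+Gb,\qquad\operatorname{Var}(\hat T\mid\mathcal F)\le\hat V .$$
Under the null $b=0$, so Lemma 1 gives the level.

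*A lower bound on $G$.* Let $\Omega$ be the event that $h^\top Gh\ge n_J\mathcal E(h)/54$ for all $h$. I use the matrix Chernoff inequality of Tropp (2012, Theorem 1.1). If $B_i$ are independent positive semidefinite $d\times d$ matrices with norm at most $B$, and $\nu=\lambda_{\min}(\sum_iEB_i)$, then
$$\Pr\Big\{\lambda_{\min}\Big(\sum_iB_i\Big)\le\nu/2\Big\}\le d\,e^{-\nu/(8B)}.$$

Extend $(Z_c)_{c\in I_2}$ to an infinite i.i.d. sequence. Keep its first $n'$ terms, where $n'$ is an independent Poisson variable with mean $n/2$. Then $\Pr(n'>n)\le e^{-n/6}$.

Write $p_x=\Pr(X=x)$. Allocate the retained clusters of subgroup $x$ uniformly at random among $k_x=\lceil np_x\rceil$ boxes. The contents of different boxes are independent, and their sizes are Poisson with means $\mu_x=np_x/(2k_x)\le1/2$.

To a box with at least two clusters, assign the quadratic form $\{h(\Pi_c)-h(\Pi_{c'})\}^2/2$ of its first two. Assign zero to the other boxes. Each form is at most $t_{\rm com}\mathcal E(h)/2$. When $n'\le n$, their sum is at most the within-subgroup sum of squares $h^\top Gh$.

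A box has at least two clusters with probability at least $e^{-1/2}\mu_x^2/2\ge0.3\mu_x^2$. Since $k_x\le2\max(1,np_x)$, we have $k_x\mu_x^2\ge p_xn_J/8$. The expected sum of the forms is therefore at least
$$\frac{0.3\,n_J}8\sum_xp_x\operatorname{Var}\{h(\Pi)\mid X=x\}\ge\frac{n_J}{27}\,\mathcal E(h).$$
Apply the Chernoff inequality on the $(K-1)$-dimensional space of centered functions, with squared norm $\mathcal E$. Since $t_{\rm com}\ge1$,
$$\Pr(\Omega^c)\le e^{-n/6}+(K-1)e^{-n_J/(108t_{\rm com})}\le Ke^{-n_J/(108t_{\rm com})}.$$

*Power.* Condition on $(Z_c)_{c\in I_2}$ in $\Omega$, an event independent of $I_1$. The null space of $G$ then consists of the constants, to which $\hat w$ is orthogonal. Hence $\hat\theta=\hat w^\top b$, and
$$\hat w^\top G^+\hat w=\sup_h\frac{(\hat w^\top h)^2}{h^\top Gh}\le\frac{54}{n_J}\sum_j\frac{(\hat w^\top\phi_j)^2}{\gamma_j}.$$

The statistic $\hat w^\top h$ is the U-statistic with kernel $(\psi_c-\psi_{c'})\{h(\Pi_c)-h(\Pi_{c'})\}/2$. This kernel has mean $\operatorname{Cov}(\tau,h)$ and, by (1), second moment at most $2\sigma^2\operatorname{Var}h$. Comparison with an average over $\lfloor n/2\rfloor\ge n/3$ disjoint pairs gives $\operatorname{Var}(\hat w^\top h)\le6\sigma^2\operatorname{Var}(h)/n$.

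With $v=\operatorname{Var}\tau$, (4) now yields
$$E\hat\theta\ge\frac v2,\qquad\operatorname{Var}\hat\theta\le\frac{6\sigma^2t_{\rm rel}v}n,\qquad E\hat V\le\frac{54\sigma^2}{n_J}\Big(t_{\rm rel}v+\frac{6\sigma^2\kappa}n\Big).$$
Apply Lemma 1 with $\sigma^2=8$, and add $\Pr(\Omega^c)$. ∎

### D. Proofs of Proposition 1 and Example 2

*Uniform take-up.* If $\omega(X)$ is uniform, then $S$ is uniform on $\{0,\dots,m\}$. By Diaconis et al. (2008, Proposition 1.1), $\phi_j$ is the orthonormal polynomial of degree $j$ for this law, and
$$\lambda_j=\prod_{i=0}^{j-1}\frac{m-i}{m+2+i},\qquad1\le j\le m .$$
Bounding the products for $1/\lambda_j$ and $\lambda_j$ from below gives
$$\frac{\lambda_j}{\gamma_j}\le\frac m{j(j+1)},\qquad\gamma_j\le\frac{j(j+1)}{m+2}. \tag{8}$$
Thus $\gamma_j\asymp\min(1,j^2/m)$, which implies $t_{\rm rel}\asymp\kappa\asymp\chi\asymp m$.

The function $u_j$ is a polynomial of degree $j$ in $\omega$. By (2), it is $\pm\sqrt{\lambda_j}$ times the orthonormal Legendre polynomial on $[0,1]$, so $u_j^2\le\lambda_j(2j+1)$. Since $\lambda_j\phi_j=E[u_j\mid S]$, it follows that $\lambda_j\phi_j^2\le2j+1$.

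Also $\sum_{j\ge1}\phi_j(\pi)^2=m$ and $1/\gamma_j=1+\lambda_j+\lambda_j^2/\gamma_j$. By (8),
$$\sum_j\frac{\phi_j(\pi)^2}{\gamma_j}\le2m+\sum_{j=1}^m\frac{(2j+1)m}{j(j+1)}\lesssim m\log(em).$$
This bounds $t_{\rm com}$. Finally, $\operatorname{Var}\Pi=(m+2)/(12m)\ge1/12$.

*Spread take-up.* Let $S,S'$ be independent draws given $X$, and put $w(k,l)=\Pr(S=k,S'=l)$. Up to a factor that does not depend on the law of $\omega(X)$, $w(k,l)$ equals $E\,g(\omega(X))$, where
$$g(y)=\binom{2m}{k+l}y^{k+l}(1-y)^{2m-k-l}.$$
This function is unimodal, is at most one, and has integral $1/(2m+1)\ge1/(3m)$. Its upper and lower Riemann sums on the $12m$ intervals therefore differ from its integral by at most $2/(12m)$, which is at most half of the integral. Hence $w(k,l)$ is within a factor $2A$ of its value under uniform take-up.

The same then holds for the marginal probabilities of $S$, for $\operatorname{Var}h$, and for $\mathcal E(h)=\frac12\sum_{k,l}w(k,l)\{h(k/m)-h(l/m)\}^2$. By the Courant–Fischer theorem, each $\gamma_j$ is within a factor $4A^2$ of its uniform value. The variational formula gives the bound on $t_{\rm com}$. This proves Proposition 1. ∎

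*Example 2.* The override leaves $S$ uniform and multiplies each $u_j$ by $1-\eta$. The eigenvalues become $(1-\eta)^2\lambda_j$, so by (8) the new gaps are of order $\min(1,\eta+j^2/m)$. For $\eta\ge1/m$, summation gives $t_{\rm rel}\asymp1/\eta$, $\kappa\asymp m$ and $\chi^2\asymp m+\sqrt{m\eta}/\eta^2$. ∎

### E. Proof of Theorem 4

(i) The upper bounds follow from Theorem 1 and Proposition 1. For the lower bound, let $h$ be the standardized treatment ratio. Then $\max|h|\le\sqrt{24A}$. Since $\operatorname{Var}(\Pi\mid X)\le1/(4m)$, we also have $\mathcal E(h)\le6A/m$. Lemma 2 with $L=1$ gives $C^*\gtrsim m/\rho^2$.

(ii) *Upper bound.* Let $n\ge B(m/\rho^2+\sqrt{Jm}/\rho)$ with $B\ge1$. Then
$$n_J\ge Bm/\rho^2\ge Bm\log^2(em)/c^2 .$$
By Proposition 1, the bound in Theorem 3 is at most $\alpha$ once $B$ is a large enough constant.

*Lower bound.* Part (i), applied to any one spread $\omega$, gives the first term. This term dominates when $J\le m/\rho^2$, so assume $J>m/\rho^2$.

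Draw $\omega(1),\dots,\omega(J)$ independently and uniformly from $[0,1]$. By the binomial Chernoff bounds, take-up fails to be spread with probability at most $24m\exp\{-J/(96m)\}$. Because $J>m\log^2(em)/c^2$, this probability tends to zero as $c\to0$, uniformly in $m$.

Put $\delta=\sqrt{24A}\,\rho$, and take $c$ small enough that $\delta\le1/3$. Untreated outcomes are zero. All treated units in a cluster share one outcome in $\{-1,1\}$ with mean $\tau$. Compare
$$\text{null: }\ \tau=a(x)=\delta\,\frac{m+2}m\Big(\omega(x)-\frac12\Big),\qquad\text{alternative: }\ \tau=b(\pi)=\delta\Big(\pi-\frac12\Big).$$
Both are bounded by $1/2$. When take-up is spread, the alternative lies in $\mathcal H_{\rm pure}(\rho)$ by Proposition 1.

Given the covariates, different subgroups are independent under both mixtures. For a single cluster, $E[\omega\mid S]=(S+1)/(m+2)$, and so $E[a\mid S]=b(S/m)$. Because the outcome is binary, a subgroup with exactly one sampled cluster has the same law under both mixtures. The same identity gives
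$$E(a-b)^2=\operatorname{Var}a-\operatorname{Var}b=\frac{\delta^2(m+2)}{6m^2}\le\frac{\delta^2}{2m}.$$

For a subgroup with at least two sampled clusters, revealing $\omega(x)$ can only increase the KL divergence. Each of its clusters then contributes at most
$$E\frac{(a-b)^2}{1-a^2}\le\frac{2\delta^2}{3m}.$$
The expected number of clusters that share their subgroup with another is at most $C^2/J$. The total divergence is thus at most $2\delta^2C^2/(3Jm)$, and Pinsker's inequality gives
$$\operatorname{TV}\le\frac{\delta C}{\sqrt{3Jm}} .$$
Level $\alpha$ and power $1-\alpha$ require this distance to be at least $1-2\alpha$, less twice the probability that take-up is not spread. For small $c$, this forces $C\gtrsim\sqrt{Jm}/\rho$. ∎
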